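# On diffusion processes as priors for nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which posterior contraction rates are possible in univariate nonparametric regression when the prior is the law of a one-dimensional diffusion. The coefficients may be nonlinear and may depend on time and on the sample size. Using total positivity we prove lower bounds for all such priors on all bounded Besov balls, and we construct a one-parameter family of diffusions that attains these bounds up to logarithmic factors. Unlike Gaussian priors, diffusion priors can be nearly rate optimal for functions of bounded variation. However, they never adapt to smoothness and never improve on the exponent $2/5$. Selecting hyperparameters from a grid does not improve the best exponent on any ball.

## 1 Introduction

Suppose that we observe

$$X_i=f_i+\varepsilon_i,\qquad i=1,\dots,n,$$

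where the $\varepsilon_i$ are independent and standard normal, $t_i=i/n$, and $f_i$ is the mean over $(t_{i-1},t_i]$ of an unknown function $f:[0,1]\to\mathbb R$. (We use local means because $f$ need not be continuous.) Writing $\theta_i=\theta(t_i)$, a prior $\Pi$ for the regression function leads to the posterior

$$\Pi(d\theta\,|\,X)\propto\exp\Big(\sum_{i=1}^nX_i\theta_i-\frac12\sum_{i=1}^n\theta_i^2\Big)\Pi(d\theta).$$

Van Zanten (2010) studies priors defined by linear stochastic differential equations (SDEs), with Brownian motion as the main example. Their Markov property passes to the posterior and reduces computation to a recursion. Moreover, Brownian motion gives the optimal rate $n^{-1/4}$ for Hölder functions of order $1/2$ (Van der Vaart and Van Zanten (2008)). But Van Zanten (2010) also shows that the posterior keeps a spread of order $n^{-1/4}$, whatever $f$ is. Since the Markov property of the posterior does not depend on linearity, one may ask how much can be gained from a general equation

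$$dY(t)=b_n(t,Y(t))\,dt+\tau_n(t,Y(t))\,dW(t).\tag{1.1}$$

The earlier results closest to this question concern Gaussian priors. Castillo (2008) proves lower bounds for Brownian motion. Rescaled Brownian motion is optimal for any given Hölder smoothness $s\le1$ (Van der Vaart and Van Zanten (2007)). Sniekers and Van der Vaart (2015) reach $s<2$, with a data-driven scale and with smoothness measured in the eigenbasis of the prior. Agapiou and Wang (2024) show in the white noise model that Gaussian priors cannot beat the linear minimax rates of Donoho and Johnstone (1998). For functions of bounded variation the linear rate is $n^{-1/4}$, whereas the minimax rate is $n^{-1/3}$. These arguments rest on Gaussianity and do not apply to (1.1).

We answer the question for all bounded Besov balls $B^s_p$, with $s>0$ and $1\le p\le\infty$. Up to a factor $n^{o(1)}$, the best uniform contraction rate of a prior (1.1) is $n^{-s^*/(2s^*+1)}$, where $s^*$ is as follows.

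| Range | $s^*$ |
|---|---|
| $s\le1,\ p\ge2/(1+s)$ | $s$ |
| $s\le1,\ p<2/(1+s)$ | $sp/(2-sp)$ |
| $s>1,\ p\ge2$ | $\min(s,2)$ |
| $1<s\le1+1/p,\ p<2$ | $1+p(s-1)/2$ |
| $s>1+1/p,\ p<2$ | $\min(s-1/p+1/2,\,2)$ |

Thus nonlinear diffusions beat the linear minimax rate whenever $p<2$ and $1/p<s<1+1/p$, and they attain $n^{-1/3}$ for bounded variation, up to logarithms. By contrast, the usual total variation prior is known to lose its edge-preserving character under refinement of the grid (Lassas and Siltanen (2004)).

We also determine which rates can be attained simultaneously on different balls (Theorem 4.1). A single parameter governs the trade-off, and no sequence of diffusion priors is optimal on two Hölder balls of different smoothness. For instance, the rate $n^{-1/3}$ at smoothness $1$ forces a rate no better than $n^{-2/9}$ at smoothness $1/2$. Finally, the table remains valid for hierarchical and empirical Bayes procedures built from $\exp(n^{o(1)})$ diffusion priors (Theorem 4.6).

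The lower bounds use only that continuous paths cannot cross without meeting. By an argument of Karlin and McGregor (1959) this makes the prior totally positive, so that the inequalities of Karlin and Rinott (1980) apply. The barrier at $s^*=2$ is a statistical relative of the saturation of positive linear operators (Korovkin (1957)). The main step is Lemma 4.5, which shows that a posterior that is accurate for straight lines must erase narrow peaks below a certain area. For the upper bounds a change of measure centres the posterior at the solution of a variational problem, akin to the total variation problem of Mammen and Van de Geer (1997).

Section 2 introduces the priors. Section 3 contains a comparison principle for their posteriors and the change of measure. The rates are derived in Section 4.

## 2 Prior diffusions

### 2.1 Definition of the priors

Only the law of the vector $(\theta_1,\dots,\theta_n)$ will matter. For intervals, $I<I'$ means that $I$ lies to the left of $I'$.

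**Definition 2.1.** A prior is *totally positive* if $\theta_1,\dots,\theta_n$ is a Markov chain and the law $\Gamma_i$ of each pair $(\theta_{i-1},\theta_i)$ satisfies

$$\Gamma_i(I\times J')\,\Gamma_i(I'\times J)\le\Gamma_i(I\times J)\,\Gamma_i(I'\times J')\tag{2.1}$$

for all intervals $I<I'$ and $J<J'$.

By a *diffusion prior* we mean the law of a real Markov process with continuous paths, such that a pair of independent copies is strong Markov. This covers (1.1), with any initial law, if the coefficients are measurable and locally bounded and there is a pathwise unique solution from every starting point. Indeed, the pair then solves a well-posed two-dimensional SDE (Karatzas and Shreve (1991), Section 5.4).

**Lemma 2.2** (Karlin and McGregor (1959))**.** *Diffusion priors are totally positive.*

*Proof.* Let $Y,Y'$ be independent copies. Exchanging their futures at their first meeting after time $t_{i-1}$ does not change their joint law. If $Y$ moves from $I$ to $J'$ and $Y'$ from $I'$ to $J$ during $[t_{i-1},t_i]$, then they meet in this interval. After the exchange they move from $I$ to $J$ and from $I'$ to $J'$. □

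The Markov property alone would impose no restriction on rates. Every law on $\mathbb R^n$ is a weak limit of finitely supported laws whose atoms differ in every coordinate, and such laws are Markov.

### 2.2 Examples of priors

**Example 2.3** (Linear equations and log-concave increments)**.** The priors of Van Zanten (2010) are diffusion priors. Random walks whose increments have log-concave densities are totally positive. In particular, our lower bounds apply to the total variation prior, which has Laplace increments.

**Example 2.4** (Lattice prior)**.** For $0<\rho\le2/5$ put

$$\delta=n^{-\rho},\qquad\eta=\min(\delta,n\delta^4),\qquad\beta_i=t_i(1-t_i),\qquad\lambda_i=\frac{\delta^4}{\eta^2\beta_i}\quad(1\le i<n).\tag{2.2}$$

Let $S$ be a simple symmetric random walk in continuous time with total jump rate one, with $\eta S(0)$ uniform on $\eta\mathbb Z\cap[-2,2]$. Let $T$ be piecewise linear, with $T(0)=0$, $T(t_1)=1$ and $T(t_{i+1})-T(t_i)=\lambda_i$. The lattice prior $\Pi^\rho$ is the law of $\eta S(T(\cdot))$. Its increments $\Delta\theta_i=\theta_{i+1}-\theta_i$ are independent, and $\Delta\theta_i/\eta$ is the difference of two independent Poisson variables with mean $\lambda_i/2$.

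We will use the following continuity property. If $\Pi_k\Rightarrow\Pi$ on $\mathbb R^n$ and $x_k\to x$, then

$$\Pi_k(\cdot\,|\,x_k)\Rightarrow\Pi(\cdot\,|\,x).\tag{2.3}$$

This holds because the likelihoods are bounded and continuous, and converge uniformly.

**Example 2.5** (SDE version of the lattice prior)**.** Consider

$$dY(t)=\sqrt{T'(t)}\,\tau(Y(t))\,dW(t),$$

with the same initial law and with $\tau$ smooth, positive and $\eta$-periodic. Up to the clock $T$, the solution is a Brownian motion time-changed by the integral of its local time against $\tau^{-2}(y)\,dy$. Fix $n$ and let this measure converge to $\eta^{-1}$ times counting measure on $\eta\mathbb Z$. The finite-dimensional laws then converge to those of $\Pi^\rho$ (Stone (1963)). By (2.3) and compactness we can choose $\tau=\tau_n$ such that the two posteriors are within Prokhorov distance $1/n$ for all data of Euclidean norm at most $n$. The contraction rates proved below for $\Pi^\rho$ then hold for this diffusion prior too.

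### 2.3 Approximation by regular priors

We call a measure on $\mathbb R^n$, not necessarily finite, a *regular prior* if it has a density $\prod_{i=2}^n\psi_i(\theta_{i-1},\theta_i)$, where the $\psi_i$ are bounded, strictly positive and satisfy

$$\psi_i(x,y')\psi_i(x',y)\le\psi_i(x,y)\psi_i(x',y'),\qquad x<x',\ y<y'.\tag{2.4}$$

**Lemma 2.6.** *Every totally positive prior is a weak limit of regular probability measures.*

*Proof.* Let $Z_i=\theta_i+\gamma N_i$, with independent standard normal $N_i$. For the density of $(Z_{i-1},Z_i)$, the right side minus the left side of (2.4) is an integral over $\{a<a',\,b<b'\}$. The integrand is a product of two positive determinants of the Gaussian kernel. The integrating measure is $\Gamma_i(da,db)\Gamma_i(da',db')-\Gamma_i(da,db')\Gamma_i(da',db)$, which is nonnegative by (2.1). Hence the Markov chain with the same consecutive bivariate laws as $Z$ is regular.

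This chain can be generated as follows. At step $i$, add noise to the current state and record the result as $Z_i$. Redraw the state from the law of $\theta_i$ given $Z_i$, and then apply the original transition kernel. Adding noise and redrawing preserves the law of $\theta_i$ and moves the state by at most $2\gamma$ in mean. The corresponding contraction of $L^1(\mathrm{law}(\theta_i))$ therefore tends to the identity on bounded Lipschitz functions as $\gamma\to0$, and hence strongly. The transition kernels are $L^1$-contractions too. So the expectation of $\prod h_i(Z_i)$ under the new chain tends to $\mathbb E\prod h_i(\theta_i)$ for all bounded Lipschitz $h_i$. □

## 3 Posterior distributions

### 3.1 Statistical setting

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_n=n^{-1/2}|\cdot|$. A true function $f$ is identified with its vector of local means. For $s>0$ and $1\le p\le\infty$ let

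$$\|f\|_{s,p}=\max\Big(\|f\|_\infty,\ \sup_{h>0}h^{-s}\|\Delta_h^{\lfloor s\rfloor+1}f\|_p\Big),\qquad B^s_p=\{f:\|f\|_{s,p}\le1\},$$

where $\Delta_h^k$ is the $k$th difference with step $h$. Up to the radius, $B^s_\infty$ contains the Hölder ball and $B^1_1$ contains the bounded variation ball.

The *exponent* $r(s,p)$ of a sequence of priors $\Pi_n$ is the supremum of the $r>0$ for which

$$\sup_{f\in B^s_p}\mathbb E_f\,\Pi_n\big(\|\theta-f\|_n>n^{-r}\,|\,X\big)\to0,$$

and is zero if there is no such $r$. The symbols $\lesssim$ and $\lessapprox$ denote inequality up to a constant and up to a power of $\log n$, respectively.

### 3.2 Comparison of posteriors

We use Theorems 2.1 and 2.2 of Karlin and Rinott (1980). Let $\wedge$ and $\vee$ act coordinatewise. The *four functions theorem* states that for nonnegative measurable functions on $\mathbb R^k$,

$$p_1(y)p_2(y')\le p_3(y\wedge y')p_4(y\vee y')\ \text{ for all }y,y'\quad\Longrightarrow\quad\int p_1\int p_2\le\int p_3\int p_4.\tag{3.1}$$

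If the hypothesis holds for probability densities $p_1=p_3$ and $p_2=p_4$, then $p_1$ is stochastically smaller than $p_2$. The two laws can then be coupled in an ordered way.

Fix a regular prior. The *bridge* on the index range $[i,j]$, with end values $a,b$ and data $x$, is the law of $(y_{i+1},\dots,y_{j-1})$ with density

$$\frac1{Z(a,b;x)}\prod_{k=i+1}^j\psi_k(y_{k-1},y_k)\prod_{i<k<j}e^{x_ky_k-y_k^2/2},\qquad y_i=a,\ y_j=b.$$

Under a posterior or a bridge, given the values at some indices, the pieces between these indices are independent bridges.

**Lemma 3.1.** *For a regular prior the posterior is stochastically increasing in the data, and a bridge is stochastically increasing in $(a,b,x)$. If $a\le a'$ and $x\le x'$, then $Z(a,y;x)/Z(a',y;x')$ is nonincreasing in $y$.*

*Proof.* For $x\le x'$ we have $\langle x,y\rangle+\langle x',y'\rangle\le\langle x,y\wedge y'\rangle+\langle x',y\vee y'\rangle$. Together with (2.4) this verifies the hypothesis of (3.1) for the first two claims. For $b<b'$ it gives in the same way that $Z(a,b';x)Z(a',b;x')\le Z(a,b;x)Z(a',b';x')$. □

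We also use that the total variation distance between $N(x,I)$ and $N(x',I)$ is at most $|x-x'|$.

### 3.3 Characterization of the posterior for the lattice prior

Take the notation of Example 2.4. For $f\in[-1,1]^n$ let $g$ minimize the strictly convex function

$$y\mapsto\frac12|y-f|^2+\sum_{i<n}\lambda_i\,G\Big(\frac{\Delta y_i}{\eta\lambda_i}\Big),\qquad G(x)=\int_0^x\operatorname{arsinh}v\,dv.$$

Truncation to $[-1,1]$ does not increase any term, so $g\in[-1,1]^n$. Put $q_i=\operatorname{arsinh}(\Delta g_i/(\eta\lambda_i))$. Since $\eta\lambda_i\ge4/n$, we have $|q_i|\lesssim\log n$. The first order condition is

$$\langle g-f,y\rangle=-\frac1\eta\sum_{i<n}q_i\Delta y_i,\qquad y\in\mathbb R^n.\tag{3.2}$$

Let $\bar\Pi$ be the prior $\Pi^\rho$ with the Poisson means of the upward and downward jumps changed to $\lambda_ie^{q_i}/2$ and $\lambda_ie^{-q_i}/2$. Under $\bar\Pi$ the increments are independent with means $\Delta g_i$, and their variances add up to $V=\eta^2\sum\lambda_i\cosh q_i$.

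**Theorem 3.2.** *The posterior $\Pi^\rho(\cdot\,|\,f+\varepsilon)$ has a density relative to $\bar\Pi$ proportional to*

$$\exp\big(\langle\varepsilon,\theta-g\rangle-|\theta-g|^2/2\big).\tag{3.3}$$

*With $d=\delta+(V/n)^{1/4}$ and $C$ a large constant, uniformly in $f\in[-1,1]^n$,*

$$\mathbb E_f\,\Pi^\rho\big(\|\theta-g\|_n>Cd\sqrt{\log n}\,\big|\,X\big)\to0.$$

*Proof.* By (3.2), $d\bar\Pi/d\Pi^\rho$ is proportional to $\exp(\eta^{-1}\sum q_i\Delta\theta_i)=\exp\langle f-g,\theta\rangle$. This gives (3.3). Write $z=\theta-g$, and note that $\eta\le d$, $V\le nd^4$ and $nd^2\ge n^{1/5}$.

We first bound the integral of (3.3) from below. Under $\bar\Pi$, embed $z_i-z_1$ in a compensated jump process in continuous time, with independent increments and jumps $\pm\eta$. Cover its time axis by at most $nd^2+1$ intervals that each carry variance $d^2$, extending the process if needed. The increment $\xi$ over such an interval has $\mathbb E\xi^4=3d^4+\eta^2d^2\le4d^4$. Hölder's inequality gives $\mathbb E\xi_+=\mathbb E\xi_-\ge d/4$, so each sign has probability at least $1/16$. By Kolmogorov's inequality, the process moves more than $6d$ during the interval with probability at most $1/36$.

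Hence, with probability at least $1/30$ per interval, the increment points towards zero and the process moves at most $6d$. If this happens in every interval, the process stays in $[-12d,12d]$. Also $\bar\Pi(|z_1|\le d)\gtrsim\eta$. So the set $B=\{\max|z_i|\le13d\}$ has mass at least $e^{-C_1nd^2}$. Let $\bar z$ be the mean of $z$ given $B$. By Jensen's inequality, the integral of (3.3) is at least

$$\bar\Pi(B)\exp\big(\langle\varepsilon,\bar z\rangle-85nd^2\big).$$

Since $|\bar z|\le13\sqrt n\,d$, this exceeds $e^{-C_2nd^2}$ with probability tending to one.

Next let $P$ be the projection on the vectors that are constant on consecutive blocks of length $\max(1,\lfloor1/(d^2\log n)\rfloor)$. The partial sums $s_i$ of $\varepsilon-P\varepsilon$ are centred Gaussian with variance at most $1/(d^2\log n)$, and $s_n=0$. With probability tending to one we therefore have $\max|s_i|\le2/d$ and $|P\varepsilon|^2\le C_3nd^2\log n$. Then $\eta|s_i|\le2$, and the Poisson moment generating function gives

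$$\int e^{\langle\varepsilon-P\varepsilon,z\rangle}d\bar\Pi=\int e^{-\sum s_i\Delta z_i}d\bar\Pi\le e^{2V\max s_i^2}\le e^{8nd^2}.$$

Moreover $\langle P\varepsilon,z\rangle-|z|^2/2\le|P\varepsilon|^2-|z|^2/4$. So the integral of (3.3) over $\{|z|^2>C^2nd^2\log n\}$ is at most $\exp((C_3+8-C^2/4)nd^2\log n)$. Comparison with the lower bound completes the proof. □

## 4 Asymptotic results

### 4.1 The attainable rates

With $\bar p=\min(p,2)$, define $\kappa=\kappa(s,p)\in(0,1]$ by

$$2\kappa=\begin{cases}\min\big(2s/(1+s),\ sp\big)&\text{if }s\le1,\\ 1+\bar p(s-1)/2&\text{if }1<s\le1+1/\bar p,\\ \min\big(s-1/\bar p+1/2,\ 2\big)&\text{if }s>1+1/\bar p.\end{cases}$$

Let $\alpha(\rho)=\min(1-\rho,\,2-4\rho)$. With $\eta$ as in (2.2) we put

$$A=\frac1{n\eta}=n^{-\alpha(\rho)}.$$

This is the critical area of a peak mentioned in the introduction.

**Theorem 4.1.** *(i) For every sequence of totally positive priors there is a $\rho\in[0,2/5]$ such that*

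$$r(s,p)\le\min\big(\rho,\ \kappa(s,p)\alpha(\rho)\big)\qquad\text{for all }s>0,\ 1\le p\le\infty.\tag{4.1}$$

*(ii) For every $\rho\in(0,2/5]$, the priors of Examples 2.4 and 2.5 attain all these bounds at once. More precisely, for all $s,p$ there is a constant $C$ such that*

$$\sup_{f\in B^s_p}\mathbb E_f\,\Pi\Big(\|\theta-f\|_n>(\log n)^Cn^{-\min(\rho,\,\kappa(s,p)\alpha(\rho))}\,\Big|\,X\Big)\to0.$$

*Proof.* Part (ii) follows from Theorem 3.2 and Lemma 4.3 below.

For (i), let $\rho=\sup_{s,p}r(s,p)$. We apply Proposition 4.4 below with a constant $R$, so small that its test functions lie in the balls concerned. Part (a) shows that $\rho\le2/5$. Suppose that $r(s,p)>\kappa(s,p)\alpha(\rho)$ for some $s,p$. Then we can choose $\rho'<\rho$ and $r$ with

$$\kappa(s,p)\alpha(\rho')<r<\min(\rho',r(s,p)).$$

The posterior error is $o_P(n^{-\rho'})$ uniformly on some Besov ball, and $o_P(n^{-r})$ uniformly on $B^s_p$. This contradicts part (b), applied with $\rho'$. □

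The right side of (4.1) has a unique maximizer in $[0,2/5]$, namely the solution of $\rho=\kappa\alpha(\rho)$. For $p=\infty$ and $s\le2$ the solution is $s/(2s+1)$, which is strictly increasing in $s$. We obtain the following.

**Corollary 4.2.** *The largest exponent of a sequence of diffusion priors on $B^s_p$ is*

$$r^*(s,p)=\min\Big(\frac\kappa{1+\kappa},\frac{2\kappa}{1+4\kappa}\Big)=\frac{s^*}{2s^*+1},$$

*with $s^*$ as in the introduction. No such sequence has $r(s,\infty)=s/(2s+1)$ for two values of $s$.*

The next lemma bounds the quantities in Theorem 3.2. We use standard facts on moduli of smoothness and Besov embeddings, for which see DeVore and Lorentz (1993).

**Lemma 4.3.** *Uniformly in $f\in B^s_p$ we have $\|g-f\|_n+(V/n)^{1/4}\lessapprox\delta+A^\kappa$.*

*Proof.* Let $E^2=\inf_y\big(\|y-f\|_n^2+A\sum|\Delta y_i|\big)$. Applying (3.2) to $g-y$ gives

$$|g-f|^2+\sum\lambda_iq_i\sinh q_i=\langle g-f,y-f\rangle+\frac1\eta\sum q_i\Delta y_i.$$

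We have $q\sinh q\ge\cosh q-1$, $|q_i|\lesssim\log n$ and $\eta^2\sum\lambda_i\lesssim n\delta^4\log n$. It follows that

$$\|g-f\|_n\lessapprox E,\qquad(V/n)^{1/4}\lessapprox\delta+\sqrt{\eta E}.\tag{4.2}$$

*The case $s\le1$.* As $\eta\le\delta$, it suffices to prove that $E\lessapprox A^\kappa$. The balls decrease with $p$, so we may assume $p\le2/(1+s)$. Then $2\kappa=sp\le2-p$.

Let $F_j$ be the projection of $f$ on the step functions on dyadic intervals of length $h=2^{-j}$, and let $D_j=F_j-F_{j-1}$. For $j\lesssim\log n$ we have $\|f-F_j\|_p+\|D_j\|_p\lessapprox h^s$. Also $|D_j|\le2$. Put $\tilde D_j=D_j1_{|D_j|>A/h}$. An interval on which $D_j=x$ contributes at most

$$2h\min(x^2,|x|A/h)\lesssim h|x|^p\min(1,A/h)^{2-p}$$

to $\|D_j-\tilde D_j\|_2^2+A\operatorname{TV}(\tilde D_j)$. This quantity is therefore $\lessapprox h^{sp}\min(1,A/h)^{2-p}\le A^{sp}$. For $2^{-J}\asymp A$ we also have $\|f-F_J\|_2^2\lesssim\|f-F_J\|_p^p\lessapprox A^{sp}$. Taking for $y$ the local means of $F_0+\sum_{j\le J}\tilde D_j$ gives the claim.

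*The case $s>1$.* Now $f$ has bounded variation, so $E^2\lesssim A$ and $\eta E\lesssim\sqrt{\eta/n}\le\delta^2$. By (4.2) only $\|g-f\|_n$ remains to be bounded. If $\rho\le1/3$, then $A\le\delta^2$ and we are done. So let $\rho>1/3$. Then $q_i=\operatorname{arsinh}(\beta_in\Delta g_i)$.

Take $h\asymp\sqrt A$ with $1/h$ an integer. Put $p'=p$ if $p<2$ and $s\le1+1/p$, and $p'=2$ otherwise. Let $\omega$ be the $L^{p'}$-modulus of continuity of $f'$ at $h$. Marchaud's inequality, together with the embedding into the Besov space with indices $(s-1/p+1/2,2)$ when $p<p'$, gives

$$\|f'\|_{p'}\lesssim1,\qquad h^2\omega^{p'}+h^{2+p'}\lessapprox A^{2\kappa}.\tag{4.3}$$

Let $\bar v$ be the continuous piecewise linear function whose value at each knot $jh$ is the mean of $f'$ over $[jh-h,jh+h]\cap[0,1]$. Let $d_j$ be its increments between knots. Put $\bar v_i=\bar v(t_i)$ and $v_i=n\Delta f_i$, which is a weighted mean of $f'$ over $[t_{i-1},t_{i+1}]$. Jensen's inequality gives

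$$\frac1n\sum|v_i-\bar v_i|^{p'}+h\sum|d_j|^{p'}\lesssim\omega^{p'},\qquad\frac1n\sum\bar v_i^2\lesssim h^{1-2/p'}\|f'\|_{p'}^2\lesssim h^{p'-2}.\tag{4.4}$$

Set $\bar q_i=\operatorname{arsinh}(\beta_i\bar v_i)$, so that $\bar q_0=\bar q_n=0$. By (3.2) and summation by parts,

$$|g-f|^2=\frac1\eta\sum_{i\le n}(\bar q_i-\bar q_{i-1})(g_i-f_i)+A\sum_{i<n}(q_i-\bar q_i)(v_i-n\Delta g_i).$$

A term of the last sum is positive only if $n\Delta g_i$ lies between $\bar v_i$ and $v_i$. It is then

$$\lesssim|v_i-\bar v_i|\min(|v_i-\bar v_i|,\log n)\lessapprox|v_i-\bar v_i|^{p'}.$$

Applying the Cauchy–Schwarz inequality to the first sum, we obtain

$$\|g-f\|_n^2\lessapprox A^2n\sum(\bar q_i-\bar q_{i-1})^2+A\omega^{p'}.$$

Finally, $|\bar q_i-\bar q_{i-1}|\le|\operatorname{arsinh}\bar v_i-\operatorname{arsinh}\bar v_{i-1}|+|\bar v_{i-1}|/n$, and

$$n\sum(\operatorname{arsinh}\bar v_i-\operatorname{arsinh}\bar v_{i-1})^2\le\int_0^1\frac{(\bar v')^2}{1+\bar v^2}\le\sum_j\frac{|d_j|}h\min(|d_j|,\pi)\lesssim\frac{\omega^{p'}}{h^2}.$$

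With (4.4) this gives $\|g-f\|_n^2\lessapprox h^2\omega^{p'}+h^{2+p'}$. Now apply (4.3). □

### 4.2 Functions that cannot be recovered

In this section the true function $f$ is random, with a law that does not depend on the prior. We draw $f$, then independent noise $\varepsilon$, and then $\theta$ from the posterior. A sequence of priors *recovers $f$ with precision $\delta_n$* if $\|\theta-f\|_n=o_P(\delta_n)$ under this joint law. All statements hold along any sequence of sample sizes tending to infinity.

Fix a smooth function $0\le\chi\le1$ with compact support in $(0,1)$ and $\chi=1$ on $[1/4,3/4]$. Throughout, $u$ is a uniform random integer in $[n/3,2n/3]$.

**Proposition 4.4.** *Let $0<\rho<1/2$, $\delta=n^{-\rho}$ and $R=n^{-o(1)}\le1$.*

*(a) Let $\rho>2/5$, and let $Q$ be a quadratic polynomial with independent coefficients, uniform on $[-R,R]$. No sequence of totally positive priors recovers $\chi Q$ with precision $\delta$.*

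*(b) Let $\kappa(s,p)\alpha(\rho)<r<\rho\le2/5$. There are a random affine function $L$ with coefficients $O(R)$ and a random smooth function $f$, supported in the support of $\chi$ and with $\|f\|_{s,p}=O(R)$ on the real line, such that the following holds. No sequence of totally positive priors recovers both $\chi L$ with precision $\delta$ and $f$ with precision $n^{-r}$.*

*Both statements also hold for regular priors.*

*Proof.* By Lemma 2.6 and (2.3), applied for each $n$, it suffices to treat regular priors.

(a) Suppose that $f=\chi Q$ is recovered. With $u$ independent of $Q$, Markov's inequality gives $\theta_u-f_u=o_P(\delta)$. Put

$$\tilde Q(t)=Q(t)+\tfrac12R(t-t_u)^2-4\delta,\qquad\tilde f=\chi\tilde Q.$$

The event $D$ that the coefficients of $\tilde Q$ lie in $[-R,R]$ has probability at least $1/8$. Restricted to $D$, the law of $(\tilde Q,u)$ is bounded by that of $(Q,u)$.

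Draw $\tilde\theta$ from the posterior with data $(f\vee\tilde f)+\varepsilon$. The squared distance between the vectors $f\vee\tilde f$ and $\tilde f$ is $O(\delta^2(n\sqrt{\delta/R}+1))\to0$. So these data are at total variation distance $o(1)$ from $\tilde f+\varepsilon$, and $\tilde\theta_u-\tilde f_u=o_P(\delta)$ on $D$. By Lemma 3.1 we can arrange that $\tilde\theta\ge\theta$. This contradicts $\tilde f_u\le f_u-3\delta$.

(b) The assumptions imply $\kappa<1$. Choose $0<\gamma<\rho$ with $\kappa(\alpha(\rho)+\gamma)<r$, and put $A_0=An^{-\gamma}$. We apply Lemma 4.5 below, with $m\asymp nw$ and the following choices.

| Range | $w$ | $H/R$ | order of $m/P$ |
|---|---|---|---|
| $s\le1,\ p\ge2/(1+s)$ | $A_0^{1/(1+s)}$ | $w^s$ | $1$ |
| $s\le1,\ p<2/(1+s)$ | $A_0$ | $1$ | $w^{sp}$ |
| $s>1,\ p\ge2$ | $A_0^{1/2}$ | $w^s$ | $1$ |
| $1<s\le1+1/p,\ p<2$ | $A_0^{1/2}$ | $w$ | $w^{p(s-1)}$ |
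| $s>1+1/p,\ p<2$ | $A_0^{1/2}$ | $w^{s-1/p}$ | $w$ |

The last column lies between $w$ and $1$, so we can take $2m\le P\le n/4$. The $k$th derivative of the part of (4.5) containing the peaks has $L^p$-norm $O(H(m/P)^{1/p}w^{-k})$. Hence

$$\|f\|_{s,p}\lesssim R+H(m/P)^{1/p}w^{-s}\lesssim R.$$

In every row $H\sqrt{m/P}\asymp RA_0^\kappa$, which is of larger order than $n^{-r}$. In particular $H/\delta\to\infty$.

In every row we also have $A_0\le w\le\sqrt{A_0}$ and $wH\le RA_0$. Thus $m\gtrsim n^{\rho-\gamma}\to\infty$ and

$$mH\min(\delta,n\delta^4/R)\le mH\eta/R\lesssim n^{-\gamma}.$$

If $\eta=\delta$, then $m\delta^2\le mH\eta\to0$. Otherwise $\sqrt A=1/(n\delta^2)$, and $m\delta^2\lesssim n^{-\gamma/2}$. So the conditions of the lemma are satisfied. □

It remains to show that peaks are erased. Fix a smooth function $0\le\phi\le1$, supported in $[-1/2,1/2]$ and equal to $1$ on $[-1/3,1/3]$. Let $U$ be uniform on $[0,R]$ and $z$ uniform on $\{0,\dots,\lfloor m/4\rfloor\}$, with $u,U,z$ independent. Define

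$$f(t)=\chi(t)\Big(U+4H\sum_{k\in\mathbb Z}\phi\Big(\frac{nt-u+z-kP}m\Big)\Big).\tag{4.5}$$

For $P\ge2m$ and large $m=o(n)$ we have $f_u=U+4H$ and $f_{u\pm m}=U$.

**Lemma 4.5.** *Let $\delta>0$, $0<H\le R\le1$ and the integers $m,P$ depend on $n$, with $2m\le P\le n/4$. Suppose that $n\delta^2$, $H/\delta$ and $m$ tend to infinity, and that*

$$m\delta^2\to0,\qquad mH\min(\delta,n\delta^4/R)\to0.$$

*Then there is a random affine function $L$ with coefficients $O(R)$ such that no sequence of regular priors recovers both $\chi L$ with precision $\delta$ and the function (4.5) with precision $H\sqrt{m/P}$.*

*Proof.* Choose integers $\ell>m$ with $\ell\delta^2\to0$ so slowly that $mH\min(\delta,n\delta^2/(R\ell))\to0$. Then $\ell=o(n)$. Put

$$N=\Big\lfloor\frac\ell\delta\min\Big(\frac Rn,\frac H{16m}\Big)\Big\rfloor\ge0.$$

We have

$$\frac{mH\delta}{N+1}\le mH\min\Big(\delta,\frac{n\delta^2}{R\ell}\Big)+16m\delta^2\to0.\tag{4.6}$$

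Let $L$ have local means $L_i=L_0+J\delta i/\ell$, with $L_0$ uniform on $[-6R,6R]$. The variable $J$ is independent of $L_0$. With probability $1/3$ each, it equals $0$, equals $4N$, or is uniform on $\{0,\dots,6N\}$.

Suppose that both functions are recovered. We will cut the peak into layers of height $8\delta$ and show that passing a typical layer costs a factor $2^{-N-1}$. By (4.6), the likelihood cannot compensate for the product of these factors.

*Step 1: bridges follow their chords.* Consider the *levels* $c=U+2H+8k\delta$, for $0\le k<\lfloor H/(8\delta)\rfloor$. For a given level put

$$a_j=c-(4j+3)\delta,\qquad b_j=c+(4j+5)\delta.$$

Let $\mu_{a,b}$ be the bridge on $[u-\ell,u+\ell]$ with end values $a,b$, whose data are $\varepsilon$ plus the broken line through $(u-\ell,a)$, $(u,c)$ and $(u+\ell,b)$. Put $\mu=\mu_{a_N,a_0}$. With the same data as $\mu$, let $\mu^-$ be the bridge on $[u-\ell,u]$ with end values $a_N-\delta$ and $c-4\delta$. Let $\mu^+$ be the bridge on $[u,u+\ell]$ with these data and with both end values equal to $c-4\delta$.

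Choose the level and $j\in\{0,\dots,N-1\}$ uniformly and independently of everything else. Let $y$ be drawn from any one of

$$\mu_{a_0,a_0},\qquad\mu_{a_j,b_j},\qquad\mu_{a_{j+1},b_j},\qquad\mu^-,\qquad\mu^+,$$

omitting the second and third if $N=0$. Let $\Lambda$ be the straight line through the end points of this bridge. We claim that

$$\sum_i(y_i-\Lambda_i)^2=o_P(1),\qquad y_i-\Lambda_i=o_P(\delta)\ \text{ for }i\in\{u-m,u,u+m\},\tag{4.7}$$

where only indices interior to the range of the bridge are considered.

The five lines have slopes $0$, $4j+4$, $4j+6$, $4N$ and $0$, in units of $\delta/\ell$. Fix $0<\gamma<1$. Given $u,j,k$, the intercept of $\Lambda+\gamma\delta$ is uniform on a subinterval of $[-6R,6R]$ of length $R$. So the law of $(\Lambda+\gamma\delta,u)$ has a uniformly bounded density relative to the product of the laws of $L$ and $u$. Let $\theta$ be a posterior draw for the truth $\chi\cdot(\Lambda+\gamma\delta)$. Recovery of $\chi L$ and Markov's inequality, averaging over $u$ under the product law, give

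$$\theta_i-\Lambda_i=\gamma\delta+o_P(\delta)\ \text{ for }i\in\{u,u\pm m,u\pm\ell\},\qquad\sum_{|i-u|\le\ell}(\theta_i-\Lambda_i)^2=O_P(\ell\delta^2).$$

In particular, with probability tending to one, $\theta$ lies above $\Lambda$ at both ends of the bridge. Given such end values, Lemma 3.1 shows that $\theta$ dominates the bridge with end values on $\Lambda$ and data $\Lambda+\gamma\delta+\varepsilon$. These data differ from those of $y$ by at most $5\delta$ in each coordinate. The two data vectors are thus at total variation distance $O(\sqrt\ell\,\delta)\to0$. Since $\gamma$ is arbitrary, (4.7) follows for the positive parts of $y_i-\Lambda_i$. The same argument with $\Lambda-\gamma\delta$ handles the negative parts.

*Step 2: most levels are good.* Define

$$E_c=\{y_u>c+2\delta\},\qquad E'_c=\{c-4\delta\le y_u\le c-2\delta\},$$

and the increasing function

$$\Phi(y)=1\{y_{u-m}>U+H,\ y_{u+m}>U+H\}\exp\Big(-4H\sum_{|i-u|<m}(U+H-y_i)_+\Big).$$

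Given $(u,U,\varepsilon)$, call a level *good* if the following three conditions hold.

1. $\mu_{a_0,a_0}(E'_c)\ge4/5$.
2. For at least $N/2$ indices $0\le j<N$, both $\mu_{a_j,b_j}(c<y_u<c+2\delta)$ and $\mu_{a_{j+1},b_j}(c-2\delta<y_u<c)$ are at least $2/3$.
3. $\mu(\Phi\,|\,y_u=x)\ge1/2$ for all $x\ge c-4\delta$.

The chords of the first three bridges take the values $c-3\delta$, $c+\delta$ and $c-\delta$ at $u$. By (4.7) and Markov's inequality, a random level satisfies conditions 1 and 2 with probability tending to one.

For condition 3, note that given $y_u=x\ge c-4\delta$, the two halves of $\mu$ are independent and dominate $\mu^-$ and $\mu^+$. For $|i-u|\le m$ and large $n$, the chords of the latter satisfy

$$\Lambda_i\ge c-4\delta-4N\delta m/\ell\ge U+3H/2.$$

Hence $4H(U+H-y_i)_+\le2(y_i-\Lambda_i)^2$. By (4.7), $\Phi\to1$ in probability under $\mu^-\otimes\mu^+$, with $y_u=c-4\delta$. So condition 3 also holds with probability tending to one. Consequently, with probability tending to one, at least half of the levels are good.

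*Step 3: the cost of a good level.* The density of $y_u$ under $\mu_{a,b}$ is proportional to $Z_a(x)\tilde Z_b(x)$. Here $Z_a(x)$ is the normalizing constant of the left half bridge with end values $a,x$, and $\tilde Z_b$ does not depend on $a$. The data on the left half increase with $a$. By Lemma 3.1, each function $\Psi_j=Z_{a_{j+1}}/Z_{a_j}$ is therefore nonincreasing.

Take $j$ as in condition 2. The odds of $(c-2\delta,c)$ against $(c,c+2\delta)$ are at most $1/2$ under $\mu_{a_j,b_j}$ and at least $2$ under $\mu_{a_{j+1},b_j}$. The two densities differ by a multiple of $\Psi_j$, so $\Psi_j(c+2\delta)\le\Psi_j(c-2\delta)/4$. Hence $\prod_{j<N}\Psi_j$ falls by a factor at least $2^N$ between $c-2\delta$ and $c+2\delta$. Up to a constant, this product is the ratio of the densities of $y_u$ under $\mu$ and $\mu_{a_0,a_0}$. With conditions 1 and 3 we get

$$\frac{\mu(\Phi1_{E_c})}{\mu(\Phi1_{E'_c})}\le2\,\frac{\mu(E_c)}{\mu(E'_c)}\le2^{1-N}\frac{\mu_{a_0,a_0}(E_c)}{\mu_{a_0,a_0}(E'_c)}\le2^{-N-1}.\tag{4.8}$$

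*Step 4: transfer to the peak.* For $f$ as in (4.5), and with the same noise $\varepsilon$, define the subprobability measure

$$\nu(dy)=1\{y_{u-m}\le U+H,\ y_{u+m}\le U+H\}\exp\Big(-4H\sum_{|i-u|<m}(y_i-U-H)_+\Big)\Pi(dy\,|\,f+\varepsilon).$$

Let $p_1$ and $p_2$ be the densities of $(y_{u-m},\dots,y_{u+m})$ under $\nu$ and under $\Phi\,d\mu$. Each is a product of the same functions $\psi_i$ and of factors depending on a single coordinate. At the two end coordinates, $p_1$ vanishes above $U+H$, while $p_2$ vanishes at and below $U+H$. At an interior coordinate, the factor in $p_2$ divided by the factor in $p_1$ is a constant times

$$\exp\big((g_i-f_i+4H)y_i\big),$$

where $g$ now denotes the broken line defining $\mu$. This is nondecreasing in $y_i$, because $g_i\ge U$ and $f_i\le U+4H$. It follows that $p_1(y)p_2(y')\le p_1(y\wedge y')p_2(y\vee y')$.

If $y\in E_c$ and $y'\in E'_c$, then $y\wedge y'\in E'_c$ and $y\vee y'\in E_c$. So (3.1) gives

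$$\nu(E_c)\,\mu(\Phi1_{E'_c})\le\nu(E'_c)\,\mu(\Phi1_{E_c}).$$

Since $E'_c\subset E_{c-8\delta}$, (4.8) shows that $\nu(E_c)\le2^{-N-1}\nu(E_{c-8\delta})$ at every good level. At the other levels $\nu(E_c)\le\nu(E_{c-8\delta})$. Hence, for a constant $c_1>0$ and with probability tending to one,

$$\nu(y_u>U+3H)\le\exp\big(-c_1(N+1)H/\delta\big).\tag{4.9}$$

*Step 5: conclusion.* The function $f$ is determined by $U$ and by $u-z$ modulo $P$. Given these, each value of $u$ has probability $O(P/(nm))$. So recovery of $f$ implies that $\theta_i-f_i=o_P(H)$ for $i\in\{u,u\pm m\}$, and that $\sum_{|i-u|<m}|\theta_i-f_i|=o_P(mH)$. The posterior probability of the event

$$\theta_u>U+3H,\qquad\theta_{u\pm m}\le U+H,\qquad\sum_{|i-u|<m}(\theta_i-U-H)_+\le8mH$$

therefore tends to one in probability. By (4.9) and the definition of $\nu$, however, with probability tending to one it is at most

$$\exp\big(32mH^2-c_1(N+1)H/\delta\big).$$

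This tends to zero by (4.6) and because $H/\delta\to\infty$, a contradiction. □

### 4.3 Hierarchical and empirical Bayes procedures

A hierarchical or empirical Bayes posterior is a mixture, with data-dependent weights, of the posteriors for fixed hyperparameters. Such procedures can adapt to smoothness (Sniekers and Van der Vaart (2015)). We show that they cannot improve the exponent $r^*$. Some bound on the size of the family is needed, since every prior is a mixture of point masses. The bound below allows $n^{o(1)}$ hyperparameters, each on a grid of polynomial size.

**Theorem 4.6.** *Let $\Pi_{n,1},\dots,\Pi_{n,M}$ be totally positive priors, with $\log M\le n^{o(1)}$. Let $w_k(X)\ge0$ be measurable weights with sum one. Then for all $s,p$ and every $r>r^*(s,p)$,*

$$\sup_{f\in B^s_p}\mathbb E_f\sum_{k=1}^Mw_k(X)\,\Pi_{n,k}\big(\|\theta-f\|_n>n^{-r}\,|\,X\big)\to1.$$

*Proof.* Choose $\rho\in(r^*,r)$ with $\rho<1/2$, and with $\rho\le2/5$ if $r^*<2/5$. Put

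$$K=\lceil\log n\cdot\log(eM)\rceil,\qquad n'=\lfloor n/(3K)\rfloor,\qquad\delta=(n')^{-\rho},\qquad R=c_0K^{-s-1},$$

where $c_0$ is a small constant. We apply Proposition 4.4 with sample size $n'$. If $r^*=2/5$, let $F$ be the random function of part (a). Otherwise $\kappa\alpha(\rho)<\rho$, and we let $F$ be one of the two functions of part (b), chosen by a fair coin. No regular priors recover $F$ with precision $\delta$ along any subsequence. Hence there is a $c>0$ such that, for large $n$,

$$\mathbb P\big(\|\theta-F\|_{n'}\ge c\delta\big)\ge c\quad\text{for every regular prior on }\mathbb R^{n'}.\tag{4.10}$$

Divide the first $3Kn'$ indices into $K$ blocks, each made of three segments of length $n'$. Take independent copies $F_j$ of $F$ and independent fair signs $\zeta_j$. Let $f$ be a rescaled copy of $F_j$ on the middle segment of block $j$, a rescaled copy of $\zeta_j\delta\chi$ on each outer segment, and zero on the leftover indices. Then $\|f\|_{s,p}\lesssim K^{s+1}R$, so $f\in B^s_p$ if $c_0$ is small. We claim that there are $\gamma,c'>0$ such that, for large $n$ and every regular prior on $\mathbb R^n$,

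$$\mathbb P\big(\|\theta-f\|_n<\gamma\delta\big)\le2e^{-c'K}.\tag{4.11}$$

In each outer segment choose a *cut point*, independently and uniformly among the indices where the copy of $\chi$ equals one. There are at least $n'/3$ such indices. Let $y^j$ be drawn from the bridge between the two cut points of block $j$, with end values zero, with data $X$ on the middle segment and data $\varepsilon$ elsewhere. Its law does not involve $\zeta_j$ or the other blocks.

Given the cut points and the noise in the outer segments, the middle part of $y^j$ is a posterior draw for a regular prior on $\mathbb R^{n'}$. By (4.10), the events

$$D_j=\big\{\|(\zeta_j(y^j-F_j))_+\|_{n'}\ge c\delta/2\big\}$$

have probability at least $c/2$. They are independent, so by Hoeffding's inequality at least $cK/4$ of them occur, except with probability $e^{-c'K}$.

Given $f$, $\varepsilon$, the cut points and the values of $\theta$ at the cut points, the pieces of $\theta$ are independent bridges. By Lemma 3.1 we can couple them with the $y^j$, independently over $j$, so that $\zeta_j(\theta-y^j)\ge0$ whenever $\zeta_j\theta\ge0$ at both cut points of block $j$. If in addition $D_j$ occurs, that block contributes at least $n'c^2\delta^2/4$ to $|\theta-f|^2$.

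At a cut point with $\zeta_j\theta_i<0$ we have $|\theta_i-f_i|\ge\delta$. The cut points are independent of $(f,\theta)$. Given $(f,\theta)$ with $\|\theta-f\|_n<\gamma\delta$, the expected number of such cut points is at most $3\gamma^2n/n'\le12\gamma^2K$. For small $\gamma$, Hoeffding's inequality shows that their number is at most $cK/8$, except with probability $e^{-c'K}$. Outside the two exceptional events we would have $|\theta-f|^2\ge Kn'c^3\delta^2/32$. For small $\gamma$ this is incompatible with $\|\theta-f\|_n<\gamma\delta$, which proves (4.11).

By Lemma 2.6, (2.3) and Fatou's lemma, (4.11) holds for all totally positive priors, since the ball in it is open. We have $n^{-r}<\gamma\delta$ for large $n$. Bounding each weight by one, the expected mass that the mixture gives to $\{\|\theta-f\|_n\le n^{-r}\}$, averaged over $f$, is thus at most $2Me^{-c'K}$. This tends to zero. □
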